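\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\Mhat}{\hat{\mathscr{M}}}
\newcommand{\rspan}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}

\begin{document}

\title{A Short Proof of the Rajan--Tallapragada Stability Criterion for
Region-Based Self-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Rajan and Tallapragada on
linear systems under region-based self-triggered control (RBSTC). The
theorem concerns a closed, positively invariant cone that lies in one real
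generalized eigenspace of a region's transition matrix and, apart from the
origin, in the interior of that region. It says exactly when the set of
directions of this cone is stable, and when it is asymptotically stable. We
normalize the state by its component in the generalized eigenspace. The
motion inside that space then becomes autonomous and the transverse motion
becomes linear. The binomial theorem settles the first, and one scalar
sequence gives both necessity and sufficiency for the second. The proof
also supplies an implication that the original argument, in its arXiv
version, leaves out: for a defective eigenvalue, stability forces the cone
to fill the generalized eigenspace. Two examples illustrate the defective
case.
\end{abstract}

\begin{IEEEkeywords}
Self-triggered control, Inter-event times, Invariant cones, Lyapunov
stability
\end{IEEEkeywords}

\section{Introduction}

A self-triggered controller decides at each update how long to wait for the
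next one. The resulting inter-event times (IETs) determine the load that
the controller places on a shared network, so it is useful to know whether
they settle. Under region-based self-triggered control (RBSTC) with conic
regions, each IET depends only on the direction of the sampled state. This
leads to the question of which invariant sets of directions are stable.
Rajan and Tallapragada~\cite[Theorem~9]{RT} answered it for sets that lie
in the interior of a region and in a single real generalized eigenspace.
In this paper, we give a simpler proof of their theorem in its full
generality.

\subsection{Literature review}

For planar event-triggered systems, the long-run behavior of IETs is
studied in~\cite{PSH,RTplanar}. In arbitrary dimension, Gleizer and
Mazo~\cite{GM} relate limiting traffic patterns to invariant lines and
planes and examine their attractivity. The recent paper~\cite{CWH}
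characterizes the feasible transitions between IETs for a class of
consensus systems. Reference~\cite{RT} allows defective eigenvalues,
distinct eigenvalues of equal modulus, and invariant cones that are not
subspaces. We know of no proof of its stability theorem other than the one
given there. Our comments on that proof, and the numbering we quote, refer
to the arXiv version.

Outside control theory, the action of a matrix on directions is a classical
subject. The closest work to our argument is that of Ferraiol, Patr\~ao and
Seco~\cite[Lemmas~2.1 and~2.2, Theorem~4.2]{FPS}. They prove chain
transitivity by combining the recurrence of an isometry with the fact that
a unipotent orbit has the same projective limit in forward and backward
time. We borrow both ingredients. Chain transitivity itself would not
suffice here: the identity map of a circle is chain transitive, yet all its
nonempty closed subsets are stable. We use instead the invariance of stable
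sets under prolongation, an idea of Ura developed by Auslander and
Seibert~\cite{AS}. We prove the little that we need of these ideas.

\subsection{Contributions}

The criterion is due to~\cite{RT}, and our contribution is its proof. The
original proof divides the spectrum into four classes and works in real
Jordan form. For sufficiency, it uses a perturbation inequality for
normalized iterates, a Lyapunov matrix inequality and a cited estimate on
singular values of matrix powers. For necessity, it selects initial states
case by case.

We split the state space into just two subspaces and rescale the state by
its component in the first, as is customary in the analysis of the power
method. The worst-case growth of a transverse perturbation is then an
explicit product of two operator norms. The comparison of polynomial and
exponential rates behind this product is already in~\cite{RT}. Here it is
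exact, so it yields necessity and sufficiency together, and the three
auxiliary estimates are not needed. From linear algebra we use only the
decomposition into generalized eigenspaces and the usual tests for bounded
and vanishing matrix powers.

The theorem also asserts that, for a defective eigenvalue, a stable cone
must contain the whole generalized eigenspace. The necessity argument
in~\cite{RT} treats the spectral conditions but not this one.
Lemma~\ref{lem:inside} proves it by taking three limits.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and for operator norms, and
$\sph$ for the Euclidean unit sphere of $\real^n$. The spectrum and
spectral radius of a linear map $X$ are $\sigma(X)$ and $\rho(X)$. On the
zero space, all operator norms and spectral radii are $0$. An eigenvalue is
\emph{defective} if its algebraic multiplicity exceeds its geometric
multiplicity. For $z\in\complex^n$, $z^*$ is the complex conjugate and
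$\rspan(z)$ is the real span of $\operatorname{Re}z$ and
$\operatorname{Im}z$. A \emph{cone} is a set closed under multiplication by
nonnegative scalars. It need not be convex or symmetric.

\section{Problem Setup}

We recall the model of~\cite{RT} and fix the notions of stability.

\subsection{System Dynamics}

The plant state $x\in\real^n$ and the sampled feedback $u$ satisfy
\begin{equation}\label{eq:system}
\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=Kx(t_k),
\end{equation}
for $t\in[t_k,t_{k+1})$, where $A$, $B$ and $K$ are real matrices.
Integration gives $x(t_{k+1})=G(t_{k+1}-t_k)x(t_k)$, with
\[
G(\tau):=\mathrm e^{A\tau}+\int_0^\tau \mathrm e^{A(\tau-s)}BK\,\mathrm ds .
\]

\subsection{Region-Based Self-Triggering Rule}

Cones $R_1,\dots,R_r$ cover $\real^n$ and meet pairwise only at the origin.
They carry distinct waiting times $\tau_i>0$, and the rule is
\begin{equation}\label{eq:rule}
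t_{k+1}=t_k+\tau_i\quad\text{when }x(t_k)\in R_i\setminus\{0\}.
\end{equation}
We keep the standing assumption of~\cite{RT}.

\smallskip
\noindent\textbf{(A1)} $R_i\cap\ker G^l(\tau_i)=\{0\}$ for $1\le i\le r$
and $1\le l\le n$.
\smallskip

The direction of the sampled state then evolves by the \emph{gamma map}
\[
\gamma(x):=\frac{G(\tau_i)x}{\norm{G(\tau_i)x}},\qquad
x\in R_i\setminus\{0\}.
\]
A \emph{positively invariant subregion} (PIS) is a cone
$\bar R\subseteq R_i$ with $\gamma(\bar R\setminus\{0\})\subseteq\bar R$.
From any of its nonzero points, every IET equals $\tau_i$. The restriction
to cones follows~\cite{RT}. It loses nothing, because the unit vectors of
any positively invariant subset of $R_i$ generate such a cone.

\subsection{Objective}

Let $Q$ be a nonempty compact set that is positively invariant under a map.
We call $Q$ \emph{stable} if every neighborhood of $Q$ contains all forward
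orbits that start close enough to $Q$, and \emph{unstable} otherwise. We
call $Q$ \emph{asymptotically stable} if it is stable and all orbits that
start close enough to $Q$ converge to the set $Q$. By compactness, these
notions are preserved by homeomorphic changes of coordinates.

We wish to decide these properties, under $\gamma:\sph\to\sph$, for the
unit vectors of a PIS that belong to one real generalized eigenspace. As
$\gamma(cx)=\gamma(x)$ for $c>0$, allowing initial states off the sphere
would give the same notions.

\section{Analysis of Stability of Invariant Subregions}

We first study the motion inside a generalized eigenspace and then add the
transverse directions.

Let $G$ be a real $n\times n$ matrix and let $\lambda\in\sigma(G)$. Put
$E:=\ker(G-\lambda I)^n\subseteq\complex^n$. The \emph{real generalized
eigenspace} of $\lambda$ is
\[
V:=\operatorname{span}\{\rspan(z):z\in E\}=\{z+z^*:z\in E\}.
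\]
Let $W$ be the sum of these spaces for the eigenvalues other than $\lambda$
and $\lambda^*$. Then $\real^n=V\oplus W$, and $G$ preserves both summands.

Suppose $\lambda\ne0$. Set $J:=G/|\lambda|$ and $\omega:=\lambda/|\lambda|$,
and let $J_V$ and $J_W$ be the restrictions of $J$. If $\lambda$ is real,
give $V$ the Euclidean norm. Otherwise, $z\mapsto z+z^*$ is a real-linear
bijection $E\to V$ that commutes with $J$, and we use it to transfer the
norm and the complex scalars of $E$ to $V$. In both cases, we denote the
norm on $V$ by $|\cdot|$, and
\[
|\omega v|=|v|,\qquad J_V=\omega(I+N),\qquad N\text{ nilpotent}.
\]

Let $d\ge0$ be the largest integer with $N^d\neq0$, where $N^0=I$, and put
$L:=N^d/d!$. Thus $\lambda$ is defective exactly when $d\ge1$. The binomial
theorem, which holds here for negative integers $k$ as well, gives
\begin{equation}\label{eq:binom}
J_V^k=\omega^k\sum_{l=0}^d\binom kl N^l=\omega^kk^dL+O(|k|^{d-1})
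\end{equation}
as $k\to\pm\infty$. We also fix an infinite set $T\subseteq\nat$ along
which $\omega^k\to1$. To obtain one, choose a convergent subsequence
$\omega^{k_j}$ with $k_{j+1}-k_j\to\infty$, and let $T$ consist of these
differences.

Finally, write $[v]:=v/|v|$ and $\Sigma:=\{v\in V:|v|=1\}$, and define
$f:\Sigma\to\Sigma$ by $f(v):=[Jv]$. Dimensions are taken over $\real$.

\begin{lem}\thmtitle{Stability inside a generalized
eigenspace}\label{lem:inside}
Let $\lambda\neq0$, and let $Q\subseteq\Sigma$ be nonempty and compact,
with $f(Q)\subseteq Q$. Under $f$,
\begin{itemize}
\item $Q$ is stable if and only if $Q=\Sigma$ or $d=0$;
\item $Q$ is asymptotically stable if and only if $Q=\Sigma$ or $\dim V=1$.
\end{itemize}
\end{lem}

\begin{proof}
All limits are taken as $k\to\infty$ in $T$.

Suppose $d=0$. Then $f(v)=\omega v$ is an isometry, so $Q$ is stable. Since
$f^k(v)\to v$, the set $Q$ attracts only its own points. Hence it is
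asymptotically stable exactly when it is open in $\Sigma$. If $\dim V=1$,
this always holds. If $\dim V\ge2$, it means $Q=\Sigma$, because $\Sigma$
is connected.

Suppose $d\ge1$, so that $\dim V\ge2$ and $L^2=0$. The whole of $\Sigma$ is
trivially asymptotically stable. It therefore suffices to show that a
stable $Q$ equals $\Sigma$. Stability and closedness give
\begin{equation}\label{eq:trap}
v_k\to v\in Q\ \text{ and }\ f^k(v_k)\to v'
\quad\Longrightarrow\quad v'\in Q .
\end{equation}

There is an $x\in Q$ with $Lx=0$. Indeed, take any $x_0\in Q$. If
$Lx_0\ne0$, then $f^k(x_0)\to[Lx_0]$ by~\eqref{eq:binom}, and this limit
lies in $Q\cap\ker L$.

Now let $y\in\Sigma\setminus\ker L$ and put $\tilde y:=(-1)^dy$. The points
$[x+k^{-1/2}\tilde y]$ tend to $x$, while by~\eqref{eq:binom}
\[
J^k(x+k^{-1/2}\tilde y)=\omega^kk^{d-1/2}L\tilde y+O(k^{d-1}).
\]
So~\eqref{eq:trap} gives $[L\tilde y]\in Q$. Again by~\eqref{eq:binom}, the
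points $v_k:=[J_V^{-k}y]$ tend to $[L\tilde y]$. As $f^k(v_k)=y$, a second
use of~\eqref{eq:trap} gives $y\in Q$. Since $L\neq0$, such points $y$ are
dense in $\Sigma$, and so $Q=\Sigma$.
\end{proof}

\subsection{The stability criterion}

We can now prove~\cite[Theorem~9]{RT}. Recall that the powers of a matrix
$X$ are bounded if and only if $\rho(X)\le1$ and all its eigenvalues of
modulus one are non-defective. They tend to zero if and only if
$\rho(X)<1$, and then they do so geometrically.

\begin{thm}\thmtitle{Necessary and sufficient conditions for stability and
asymptotic stability}\label{thm:main}
Let system~\eqref{eq:system} with rule~\eqref{eq:rule} satisfy (A1). Let
$\bar R$ be a closed PIS with $\bar R\setminus\{0\}$ in the interior of
$R_i$. Put $G:=G(\tau_i)$, let $\lambda\in\sigma(G)$ have real generalized
eigenspace $V$, and set
\[
\M:=\bar R\cap V,\quad \Mhat:=\M\cap\sph,\quad
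\sigma':=\sigma(G)\setminus\{\lambda,\lambda^*\}.
\]
Then $\M$ is a PIS and $\gamma(\Mhat)\subseteq\Mhat$. If
$\Mhat\neq\emptyset$, the following hold under $\gamma$.
\begin{enumerate}
\item For non-defective $\lambda$, the set $\Mhat$ is stable if and only if
$|\lambda|=\rho(G)$ and every $q\in\sigma'$ with $|q|=|\lambda|$ is
non-defective.
\item For defective $\lambda$, the set $\Mhat$ is stable if and only if
$V\subseteq\M$ and $|q|<|\lambda|$ for every $q\in\sigma'$ (so that
$|\lambda|=\rho(G)$).
\item The set $\Mhat$ is asymptotically stable if and only if it is stable,
$|q|<|\lambda|$ for every $q\in\sigma'$, and either (a)
$\rspan(z)\subseteq\M$ for all eigenvectors $z$ of $G$ belonging to
$\lambda$, or (b) $\lambda$ is real, positive and algebraically simple.
\end{enumerate}
When the conditions for stability fail, $\Mhat$ is unstable.
\end{thm}

\begin{proof}
Since $GV\subseteq V$, the map $\gamma$ sends $\M\setminus\{0\}$ into
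$\Mhat$. This proves the invariance claims. If $x\in\Mhat$, then $G^nx$ is
a positive multiple of the unit vector $\gamma^n(x)$, so $\lambda\ne0$.

\emph{Step 1: Change of normalization.}
For $v\in V\setminus\{0\}$ and $w\in W$, the formula
\[
v+w\longmapsto\bigl(v/|v|,\ w/|v|\bigr)
\]
defines a homeomorphism $\sph\setminus W\to\Sigma\times W$, with inverse
$(v,w)\mapsto(v+w)/\norm{v+w}$. It carries $\Mhat$ to $Q\times\{0\}$, where
$Q:=\M\cap\Sigma$. Near $\Mhat$ we have $\gamma(x)=Jx/\norm{Jx}$, by the
interior hypothesis. In the new coordinates, this is the map of
$\Sigma\times W$ whose $k$th iterate is
\begin{equation}\label{eq:skew}
(v,w)\longmapsto\bigl(f^k(v),w_k\bigr),\qquad w_k:=\frac{J^kw}{|J^kv|}.
\end{equation}
If a set is stable for one of two maps that agree near it, then orbits
starting close to it never leave the neighborhood where they agree. We may
therefore decide both kinds of stability using~\eqref{eq:skew}.

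\emph{Step 2: Stability.}
The orbits with $w=0$ show that $Q$ must be stable under $f$. So assume
this, which by Lemma~\ref{lem:inside} means $d=0$ or $Q=\Sigma$. If $d=0$,
then $|J^kv|=1$ on all of $\Sigma$. In either case, therefore, the minimum
$1/\norm{J_V^{-k}}$ of $|J^kv|$ over $\Sigma$ is attained on $Q$. Hence,
for all $\delta>0$ and $k\ge0$,
\begin{equation}\label{eq:gain}
\max_{v\in\Sigma,\ \norm w\le\delta}\norm{w_k}
=\max_{v\in Q,\ \norm w\le\delta}\norm{w_k}=c_k\delta,
\end{equation}
where
\[
c_k:=\norm{J_V^{-k}}\,\norm{J_W^k}.
\]
Thus $Q\times\{0\}$ is stable if and only if $(c_k)$ is bounded.

If $d=0$, then $c_k=\norm{J_W^k}$, and the test for bounded powers gives
claim~1. If $d\ge1$, then $\norm{J_V^{-k}}/k^d\to\norm L>0$
by~\eqref{eq:binom}. Boundedness of $(c_k)$ then forces $J_W^k\to0$, that
is, $\rho(J_W)<1$. Conversely, for any $d$, $\rho(J_W)<1$ gives $c_k\to0$.
Since $Q=\Sigma$ means $V\subseteq\M$, claim~2 follows.

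\emph{Step 3: Asymptotic stability.}
We may assume that $\Mhat$ is stable. Asymptotic stability requires
$\rho(J_W)<1$. For $d\ge1$ this was just shown, and for $d=0$ it holds
because $w_k=J^kw$ must tend to zero for all small $w$. Given
$\rho(J_W)<1$, we have $w_k\to0$ on every orbit by~\eqref{eq:gain}. So
$Q\times\{0\}$ is asymptotically stable exactly when $Q$ is. By
Lemma~\ref{lem:inside}, this means $Q=\Sigma$ or $\dim V=1$.

It remains to match this with ``(a) or (b)''. If $d\ge1$, then $Q=\Sigma$
by stability, and (a) holds too. If $d=0$, every nonzero vector of $V$ is
$z+z^*$ for an eigenvector $z\in E$, so (a) says $Q=\Sigma$. Moreover,
$\dim V=1$ says that $\lambda$ is real and simple. For $\lambda>0$ this is
(b). For $\lambda<0$, the map $f$ swaps the two points of $\Sigma$, so
$Q=\Sigma$ already. This proves claim~3.
\end{proof}

The argument does not depend on $\omega$ being a scalar, which gives a
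small extension.

\begin{rem}\thmtitle{Several eigenvalues of equal modulus}
Keep the hypotheses on $\bar R$. Let $V$ be a sum of real generalized
eigenspaces whose eigenvalues share a modulus $\mu>0$, let $W$ be the sum
of the others, and put $J:=G/\mu$. Define $\omega$ and $N$ summand by
summand, and let $|v|^2$ be the sum of the squared norms of the components.
Then $\omega$ is an isometry commuting with $N$, and $\omega^k\to I$ along
a set $T$ constructed as before. Formula~\eqref{eq:binom},
Lemma~\ref{lem:inside} and Steps~1 and~2 apply unchanged. So a nonempty
$\bar R\cap V\cap\sph$ is stable if and only if either $d=0$ and the powers
of $J_W$ are bounded, or $V\subseteq\bar R$ and $\rho(J_W)<1$. A pair of
rays associated with eigenvalues $\pm\mu$ is treated separately
in~\cite[Example~2]{RT}.
\end{rem}

\subsection{Periodic sequences of IETs}

As observed in~\cite{RT}, the criterion carries over to a periodic pattern
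$\tau_{j_1},\dots,\tau_{j_p}$. Let $R_P$ be the cone consisting of $0$ and
the states whose first $p$ IETs form this pattern, and put
$G_P:=G(\tau_{j_p})\cdots G(\tau_{j_1})$. On $R_P\setminus\{0\}$ we have
$\gamma^p(x)=G_Px/\norm{G_Px}$. Our proof uses nothing about the gamma map
beyond a formula of this kind on the region. Hence Theorem~\ref{thm:main}
holds with $R_P$, $G_P$ and $\gamma^p$ in place of $R_i$, $G(\tau_i)$ and
$\gamma$, in both its hypotheses and its conclusions.

\section{Numerical examples}

The following examples, which can be checked by hand, show two sources of
instability for a defective eigenvalue. In both, $A=0$ and $B=I$, so that
$G(\tau)=I+\tau K$. All transition matrices used are invertible, so (A1)
holds.

\subsubsection*{Example 1}
In the plane, let $R_1=\{x:|x_2|\le|x_1|\}$ with $\tau_1=1$, and assign
$\tau_2=1/2$ to the remaining directions. Choose $K$ so that
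\[
G(1)=\frac12\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\]
The horizontal axis is a closed PIS, and it contains every real eigenvector
of the only eigenvalue $\lambda=1/2$. It does not fill $V=\real^2$, so its
pair of unit vectors is unstable. To see this directly, start at $(-k,1)$,
whose direction approaches the axis as $k\to\infty$. After $k$ IETs of
length $1$, the state points along $(0,1)$, and the next IET is $1/2$. This
is the backward orbit used in Lemma~\ref{lem:inside}.

\subsubsection*{Example 2}
Take the single region $R_1=\real^3$ with $\tau_1=1$, and choose $K$ so
that
\[
G(1)=\frac12\begin{bmatrix}1&1&0\\0&1&0\\0&0&\beta\end{bmatrix},\qquad
\beta\in\real\setminus\{0,1\}.
\]
Let $\lambda=1/2$ and $\bar R=V=\{x:x_3=0\}$. Here
$c_k/(k|\beta|^k)\to1$. The circle $\Mhat$ is therefore asymptotically
stable for $|\beta|<1$ and unstable otherwise. At $\beta=-1$, for instance,
the state $(-k,1,1)$ makes an arbitrarily small angle with $V$ for large
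$k$. After $k$ events it points along $(0,1,(-1)^k)$, at an angle of
$\pi/4$ to $V$.

\section{Conclusion}

We gave a short proof of the Rajan--Tallapragada criterion for closed
invariant cones that lie in one real generalized eigenspace and, apart from
the origin, in the interior of a region. After a change of normalization,
the binomial theorem decides stability inside that space, and the sequence
$\norm{J_V^{-k}}\norm{J_W^k}$ decides stability transverse to it. The
interior hypothesis enters only in Step~1. Cones that touch the boundary of
a region, where nearby orbits may be governed by several matrices, would
need a different argument.

\end{document}
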